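# How Much Does the Population Help in Sequential Monte Carlo for Permanents?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sequential Monte Carlo (SMC) for the permanent of a binary $n\times n$ matrix, run along the cooling path of Jerrum, Sinclair and Vigoda with their Metropolis kernel and ideal hole weights. We ask how many Metropolis steps $T$ each of $N$ particles must make if the normalizing constants along the path are to be estimated accurately. We determine the worst-case answer up to powers of $\log(nN)$. If the cooling schedule is fixed in advance, it is $n^4$, so the population gives no gain. If the schedule may depend on the matrix, it is $n^4/\min\{N,\sqrt n\}$. No other choice of deterministic hole weights or lazy reversible local moves brings the total work $NT$ below $n^3$. With one step per temperature, as proposed by Jasra and Wang, exponentially many particles are needed. The lower bounds come from matrices whose cooling path crosses about $\sqrt n$ abrupt phase transitions.

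## 1 Introduction

The permanent
$$\operatorname{per}(A)=\sum_{\sigma\in S_n}\prod_{i=1}^n a_{i\sigma(i)}$$
of a binary matrix $A$ counts the perfect matchings of the associated bipartite graph. Jerrum, Sinclair and Vigoda [10] approximate it by replacing the zeros of $A$ with $e^{-\beta}$ and raising $\beta$ from $0$ to $\log n!$. At each temperature they run a Metropolis chain on perfect and near-perfect matchings, balanced by *hole weights*. The cost was reduced to $\mathcal O(n^7\log^4 n)$ in [3], to $\widetilde{\mathcal O}(n^6)$ in [5] and, with new Markov chains, to $\widetilde{\mathcal O}(n^3)$ in [4].

Jasra and Wang [9] replaced the single chain by $N$ particles that are reweighted and resampled, on the grounds that an interacting population can outperform one chain. Each of their particles makes one Metropolis step per temperature, hence $\mathcal O(n\log^2 n)$ steps in all. This is far too few for the chain to relax, so the population has to make up the difference. To what extent can particles be exchanged for Metropolis steps?

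We answer this for the algorithm with ideal weights, the "perfect algorithm" of [9]. Call it accurate if, with probability $0.99$, it estimates all the normalizing constants along the schedule to within one percent. Up to powers of $\log(nN)$, the number of steps per particle that is necessary and sufficient in the worst case is
$$n^4\ \text{ for a fixed schedule},\qquad \frac{n^4}{\min\{N,\sqrt n\}}\ \text{ for a schedule chosen for }A.$$
So a population does not reduce the order of the total work. With a tailored schedule it gives a linear parallel speed-up, which stops at $\sqrt n$ particles. The lower bound $n^4$ on the work holds for arbitrary hole weights, and a bound $n^3$ holds for arbitrary lazy reversible local kernels. We also show that the variance bound in [9, Theorem 3.1] cannot hold.

We know of no earlier lower bound for annealing on permanents that goes beyond the relaxation time of the chain, which is $\mathcal O(n^3\log n)$. General finite-sample upper bounds for SMC are given in [11, 13], and the balance between particles and temperatures is studied in [17] under idealized mixing. The cost of annealing a single diffusion is related to Wasserstein length in [2, 8]. Our bound on the work is a speed limit of that kind, valid for a whole resampled population.

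Our upper bound for fixed schedules follows the estimates of [4] closely. The one for tailored schedules needs a different argument. Štefankovič, Vempala and Vigoda [15] construct schedules of square-root length for one partition function, and remark that length $\Omega(n)$ appears necessary for all $n^2+1$ partition functions that arise here. We take many small temperature steps, but show that $\widetilde{\mathcal O}(\sqrt n)$ relaxation times suffice in total, because the cooling speed is limited only by an average over hole positions.

Section 2 describes the algorithms. Section 3 constructs the hard matrices and gives the main results. Section 4 discusses their scope. The upper bounds are proved in the appendix.

## 2 Computational Algorithms

### 2.1 Targets and Kernels

Take the complete bipartite graph on rows $u_1,\dots,u_n$ and columns $v_1,\dots,v_n$. Let $\mathcal M$ be its set of perfect matchings, and $\mathcal N(u,v)$ the set of matchings that leave exactly the *holes* $u,v$ uncovered. These $n^2+1$ sets are the *classes*, and $\mathsf M$ is their union. A pair $(u_i,v_j)$ is a *true edge* if $a_{ij}=1$ and a *non-edge* otherwise. Let $H(M)$ be the number of non-edges in $M$. For a class $\mathcal C$ and $\beta\in\mathbb R$, set
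$$\phi_\beta(M)=e^{-\beta H(M)},\qquad \Xi_\beta(\mathcal C)=\sum_{M\in\mathcal C}\phi_\beta(M),\qquad \mu_{\beta,\mathcal C}(M)=\frac{\phi_\beta(M)}{\Xi_\beta(\mathcal C)}\quad(M\in\mathcal C).$$

A *schedule* of length $T$ is a sequence $0=\beta_0\le\beta_1\le\dots\le\beta_T=\log n!$. Repetitions are allowed, so any number of steps may be spent at one temperature. Given positive weights $w_t(\mathcal C)$ with $w_t(\mathcal M)=1$, put $\Phi_t=w_t(\mathcal C)\phi_{\beta_t}$ on $\mathcal C$, and
$$Z_t=\sum_{M}\Phi_t(M),\qquad \eta_t=\Phi_t/Z_t,\qquad \gamma_t=Z_t/Z_0,\qquad G_{t}=\Phi_{t+1}/\Phi_t .$$
The *ideal* weights are $w_t(\mathcal C)=\Xi_{\beta_t}(\mathcal M)/\Xi_{\beta_t}(\mathcal C)$. With them, every class has probability $1/(n^2+1)$, and $n!\gamma_t$ is the permanent of $A$ with its zeros replaced by $e^{-\beta_t}$.

A *slide* replaces an edge $\{z,z'\}$ of a near-perfect matching by the edge from $z$ to the hole on the opposite side. The *Metropolis kernel* of [10] proposes each slide with probability $1/(4n)$. It proposes each deletion of an edge from a perfect matching, and the reverse addition, with probability $1/(2n)$. It accepts with probability $\min\{1,\Phi_t(M')/\Phi_t(M)\}$. It is *lazy*, meaning that it stays put with probability at least $1/2$.

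### 2.2 The SMC Algorithm

Let $K_t$ be a kernel with invariant law $\eta_t$.

1. Draw $N$ independent particles from $\eta_0$, each with weight $1$. Then carry out steps 2–4 for $t=1,\dots,T$.
2. Multiply the weight of each particle $M$ by $G_{t-1}(M)$.
3. Decide, by any rule depending on the past, whether to resample. Resampling is compulsory if some weight is below $1/(nN)$ times the mean weight. It produces $N$ copies, each carrying the mean weight, by any scheme in which the expected number of copies of a particle is proportional to its weight.
4. Move the particles independently according to $K_t$.

This includes the algorithm analysed in [9, Section 3], which resamples at every step. For $N=1$ it is annealed importance sampling [14].

Write $M_t^i,\omega_t^i$ for the particles and weights after the move at time $t$, and $\mathcal F_t$ for the history up to then. The estimate of $\gamma_t$ is $\gamma_t^N=N^{-1}\sum_i\omega_t^i$. Put $R_t=\gamma_t^N/\gamma_t$. Induction on $t\ge s$ gives the usual unbiasedness identity
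$$\mathbb E\Big[\sum_{j\text{ descending from }i}\omega_t^j\,\varphi(\text{line of }j)\,\Big|\,\mathcal F_s\Big]=\omega_s^i\,\mathbb E\Big[\varphi(M_s,\dots,M_t)\prod_{p=s}^{t-1}G_p(M_p)\,\Big|\,M_s=M_s^i\Big].\tag{1}$$
Here the line of $j$ lists the states of its ancestors at times $s,\dots,t$, and $(M_p)$ is a Markov chain with kernels $K_p$.

**Lemma 2.1.** *Let $B\subset\mathsf M$. The probability that $R_t\ge1/2$ and some $M_t^i$ lies in $B$ is at most $2nN^2\eta_t(B)$. The same holds for the particles immediately before the move at time $t$.*

*Proof.* At either moment, the total weight in $B$ has mean $N\gamma_t\eta_t(B)$. If $R_t\ge1/2$, each particle has weight at least $\gamma_t/(2nN)$. Apply Markov's inequality. ∎

## 3 Complexity Analysis

### 3.1 Notation and Assumptions

Throughout, $n$ is sufficiently large, $c$ and $C$ are positive absolute constants that may change from line to line, and $\Lambda=\log(nN)$. We use three nested assumptions.

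- **(A1)** The schedule, weights and kernels are deterministic, but may depend on $A$. Each $K_t$ is lazy and $\eta_t$-reversible, and a move adds or removes at most $\kappa$ edges.
- **(A2)** In addition, $K_t$ is the Metropolis kernel.
- **(A3)** In addition, the weights are ideal.

The algorithm is *accurate* on $A$ if
$$\mathbb P\Big(\max_{t\le T}|R_t-1|\le 0.01\Big)\ge0.99 .$$
We ask for the whole sequence because the aim in [9] is to learn the ideal weights along the way, and these are ratios of intermediate partition functions.

Under (A3), let $T_{\rm opt}(n,N)$ be the least $T$ such that every binary $n\times n$ matrix has a schedule of length at most $T$, and a resampling rule, with which the algorithm is accurate. Define $T_{\rm fix}(n,N)$ in the same way, but with one schedule for all matrices.

### 3.2 Matrices with Many Phase Transitions

Fix integers $L,J,D$ with
$$L\ge100\log_2 n,\qquad J\ge2\text{ even},\qquad D\ge4JL,\qquad JD\le n/100,\tag{2}$$
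and put $\ell=\lfloor n/10\rfloor$ and $\delta=n^42^{-L/4}$.

A *wire* of depth $d$ is a digraph with vertices $x_0,\dots,x_d$ and two disjoint directed paths of length two from each $x_{k-1}$ to $x_k$. It has $3d+1$ vertices and $2^d$ paths from its first vertex to its last. This is a form of the familiar chain of boxes; see [16]. A *gadget* consists of the following pieces:

- a *track*, which is a directed path on $\ell$ vertices;
- source wires $S_i$ and sink wires $S_i'$ of depth $D-iL$, for $1\le i\le J$;
- two spare source wires and two spare sink wires of depth $L$.

The pieces are joined by arcs from the last vertex of one to the first vertex of the next:
$$S_{2m-1}\to S'_{2m},\qquad S_{2m}\to S'_{2m-1},\qquad S_{2m-1}\to\text{track}\to S'_{2m-1}\qquad(1\le m\le J/2),$$
and also spare sources $\to$ track $\to$ spare sinks. A gadget has fewer than $n/5$ vertices. Take five disjoint gadgets and add isolated vertices to reach $n$. Let $A(L,J,D)$ be the identity plus the adjacency matrix of this acyclic digraph.

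We shall see that, as $\beta$ decreases, paths through the gadget appear one at a time, and the track is used exactly when their number is odd. The design recalls Zadeh's bad examples for minimum-cost flow algorithms [18].

Label the columns and rows of a track by $1,\dots,2\ell$, in the order: column of the first vertex, its row, column of the second vertex, and so on. The pairs $e_k=\{k,k+1\}$ are true edges, and the labels $2,\dots,2\ell-1$ meet no other true edges. Let $\sigma_k(M)$ be the indicator of $e_k\in M$ for even $k$, and of $e_k\notin M$ for odd $k$. Fix a nondecreasing $C^2$ function $\psi$ equal to $0$ on $(-\infty,1/3]$ and to $1$ on $[2/3,\infty)$. For each track define $g$, and then $F$, by
$$g(M)=\sum_{k=1}^{2\ell-1}\Big[\psi\Big(\frac{k+1}{2\ell}\Big)-\psi\Big(\frac k{2\ell}\Big)\Big]\sigma_k(M),\qquad F(M)=\sum_{\text{five tracks}}\psi(g(M)).$$

Call $M$ *clean* if none of its non-edges meets a row or column of a track. For clean $M$ and $1<k<2\ell$, we have $\sigma_k=\sigma_{k-1}$ unless $k$ is a hole. Summation by parts then gives
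$$g(M)=\sigma_{2\ell-1}(M)+\sum_{\text{holes }k,\ 1<k<2\ell}(-1)^k\psi\Big(\frac k{2\ell}\Big).\tag{3}$$

Finally, set $\theta_j=(2D-(2j+1)L)\log2$ for $0\le j\le J$, so that $0<\theta_J<\dots<\theta_0<\log n!$. Say that $M$ is *in phase $j$* if $F(M)\le2$ when $j$ is even, or $F(M)\ge3$ when $j$ is odd.

### 3.3 Technical Results

In this subsection $A=A(L,J,D)$.

**Lemma 3.1.** *For every class $\mathcal C$:*

*(a) if $\beta\ge\theta_J$, then $\mu_{\beta,\mathcal C}(M\text{ is not clean})\le\delta$;*

*(b) for $0\le j\le J$, $\mu_{\theta_j,\mathcal C}(M\text{ is not in phase }j)\le\delta$.*

*Proof.* **Reduction to path systems.** Matchings made of true edges correspond to systems of vertex-disjoint directed paths in the digraph, where a single vertex counts as a path. Vertices on no path use their diagonal edge. A path from $x$ to $y$ leaves $v_x$ and $u_y$ uncovered. Avoiding the holes of $\mathcal C=\mathcal N(u_y,v_x)$ means that some path starts at $x$ and some path ends at $y$. Call these two ends *pinned* and all other ends *free*. For $\mathcal C=\mathcal M$ all ends are free.

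Let $\lambda=e^{-\beta}\le1/2$ and draw $M\sim\mu_{\beta,\mathcal C}$. Delete its non-edges, and delete each of its true edges independently with probability $\lambda$. A path system with $k$ free starting points results with probability proportional to $k!\,(\lambda/(1-\lambda))^k$.

Given the system, draw $\zeta$ from the Gamma$(k+1,1)$ law. Conditionally on $\zeta$, a system has probability proportional to $s^{\#\text{paths}}$, where $s=\lambda\zeta/(1-\lambda)$. In particular, the gadgets are independent. Except with probability $(n+2)2^{-L/2}$, we have $2^{-L/2}\le\zeta\le2^{L/2}$. Fix such a $\zeta$, so that
$$2^{-L/2}\lambda\le s\le2^{1+L/2}\lambda .$$

Call a path *light* unless it runs from some $S_i$ to some $S'_{i'}$. There are at most $n^22^D$ light paths. A given path with two free ends is present with probability at most $s$, as one sees by deleting it. Hence some light path with two free ends is present with probability at most $n^22^Ds\le2n^22^{-L}$, by (2).

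**Part (a).** It suffices to exclude free ends on the tracks. Suppose no light path has two free ends, and a path $\pi$ has a free last vertex $z$ on a track. Free first vertices are handled by reversing all arcs.

Since $\pi$ is light, its start is pinned. Any other path that meets the track beyond $z$, or a spare sink of this gadget, must start there. It is then light with a free start, so it is the unique path whose last vertex is pinned.

If such a path starts on the track beyond $z$, join it to $\pi$. This multiplies the weight by $1/s$ and is at most $n^2$-to-one. So this case has probability at most $n^2s$.

Otherwise the rest of the track and at least one spare sink are empty. Extend $\pi$ to the last vertex of the first empty spare sink. This can be done in $2^L$ ways, it preserves the weight, and each result arises from at most $n$ systems. So this case has probability at most $n2^{-L}$. The bounds sum to less than $\delta$.

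**Part (b).** At least three gadgets contain no hole. Consider one, and condition on its having no light path. Its paths use the source wires in a set $I$ and the sink wires in a set $I'$, each once. Given $I$ and $I'$, the pairing of sources with sinks is determined by the pair, if any, that uses the track. So there are at most $J^2+1$ pairings. Each has total weight
$$\prod_{i\in I}(\sqrt s\,a_i)\prod_{i\in I'}(\sqrt s\,a_i),$$
where $a_i=4\cdot2^{D-iL}-3$ is the number of paths in $S_i$ that end at its last vertex.

At $\beta=\theta_j$ we have $\sqrt s\,a_i\ge2^{L/4}$ for $i\le j$, and $\sqrt s\,a_i\le6\cdot2^{-L/4}$ for $i>j$. The choice $I=I'=\{1,\dots,j\}$ admits a pairing. All other choices therefore have total probability at most
$$(J^2+1)\big[(1+6\cdot2^{-L/4})^{2J}-1\big]\le Cn^32^{-L/4}.$$

An odd source leads either to an even sink or to the track, and even sinks are reached only directly from odd sources. For $I=I'=\{1,\dots,j\}$, the number of paths on the track is thus $\lceil j/2\rceil-\lfloor j/2\rfloor$. Hence, except with probability $\delta$, three tracks have $g=j\bmod2$, and $M$ is in phase $j$. ∎

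Let $\widehat K_t$ be the kernel on clean states obtained from $K_t$ by refusing moves to states that are not clean.

**Lemma 3.2.** *For every clean $x$,*
$$\sum_y\widehat K_t(x,y)\,(F(y)-F(x))^2\le V,$$
*where $V=C\kappa^2/n^2$ under (A1) and $V=C/n^3$ under (A2). Under (A3), if $\beta_t\ge\theta_J$, then also $|\widehat K_tF(x)-F(x)|\le C/n^3$.*

*Proof.* Adding or removing one edge changes each $g$, and hence $F$, by at most $C/n$. This gives the bound under (A1).

Assume (A2). A clean perfect matching has every $g\in\{0,1\}$, and $\psi$ is constant near $0$ and $1$. So additions and deletions do not change $F$. A slide between clean states that changes some $g$ must exchange the two true edges at an interior label of a track. It therefore moves a hole from some label $k$ to $k\pm2$. There are at most four such slides, each of probability at most $1/(4n)$. This gives $V=C/n^3$.

Assume (A3), and consider a hole at label $k$. Its two slides along the track leave $F$ unchanged unless $k/(2\ell)\in[1/4,3/4]$. They also leave $F$ unchanged if the other hole is at $k\pm1$, since then (3) puts $g$ within $C/n$ of $\{0,1\}$.

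In the remaining case, cleanliness forces $k\pm1$ to be matched to $k\pm2$, so both slides are available. Each is an $H$-preserving bijection between the clean members of the two classes involved. By Lemma 3.1(a), each is accepted with probability at least $1-\delta$. By (3), the two increments of $F$ sum to a second difference, with step $1/\ell$, of a function $y\mapsto\psi(\mathrm{const}\pm\psi(y))$. The drift is therefore $\mathcal O(n^{-1}\ell^{-2}+\delta)=\mathcal O(n^{-3})$. ∎

Let $t_j=\max\{t:\beta_t\le\theta_j\}$. Then $t_J\le\dots\le t_0<T$, and $T'=t_0-t_J$ is the number of steps with $\beta_t\in(\theta_J,\theta_0]$. Let $\mathcal G$ be the set of sequences $(x_0,\dots,x_T)$ such that $x_t$ is clean for $t_J\le t\le t_0$, and $x_{t_j}$ is in phase $j$ for every $j$. The next lemma shows that an accurate algorithm cannot skip a phase, even if its schedule jumps over $\theta_j$.

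**Lemma 3.3.** *Assume (A1). There are sets $B_t,B_t'\subset\mathsf M$, for $t_J\le t\le t_0$, with $\eta_t(B_t)+\eta_{t+1}(B_t')\le n\delta$, such that every sequence with $x_t\notin B_t\cup B_t'$ at all these times lies in $\mathcal G$.*

*Suppose moreover that the algorithm is accurate, $L\ge100\log_2(nN)$ and $T'\le n^5$. Then, with probability at least $0.98$, we have $R_T\ge0.99$ and the lines of all final particles lie in $\mathcal G$.*

*Proof.* Put the states that are not clean into every $B'_t$. By Lemma 3.1(a), they have $\eta_{t+1}$-probability at most $\delta$.

Now let $t=t_j$. The function $\beta\mapsto\log\mu_{\beta,\mathcal C}(M)$ is concave and $\beta_t\le\theta_j<\beta_{t+1}$. Hence, for $M\in\mathcal C$,
$$\min\{\eta_t(M),\eta_{t+1}(M)\}\le\big(\eta_t(\mathcal C)+\eta_{t+1}(\mathcal C)\big)\,\mu_{\theta_j,\mathcal C}(M).$$
Put each state that is not in phase $j$ into $B_t$ or $B_t'$, according to which term attains the minimum. By Lemma 3.1(b), this adds at most $2\delta$ for each $j$. The first claim follows.

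The state $x_t$ of a line is occupied after the move at time $t$, and again immediately before the move at time $t+1$. So the second claim follows from Lemma 2.1, since $2nN^2(T'+1)n\delta\le0.01$. ∎

We now size-bias the particle system, as in [1]. Let $\widetilde{\mathbb P}$ be the law of a run together with a distinguished final particle $\iota$, given by
$$\widetilde{\mathbb P}(\,\cdot\,,\iota=i)=\frac{\omega_T^i}{N\gamma_T}\,\mathbb P(\cdot).$$
Under $\widetilde{\mathbb P}$, the run has density $R_T$ with respect to $\mathbb P$. By (1) and reversibility, the line $(X_0,\dots,X_T)$ of $\iota$ has law
$$\mathbb Q(x)=\eta_0(x_0)\prod_{t=1}^T\frac{\eta_t(x_{t-1})}{\eta_{t-1}(x_{t-1})}K_t(x_{t-1},x_t)=\eta_T(x_T)\prod_{t=1}^TK_t(x_t,x_{t-1}).\tag{4}$$
Read backwards, it is a single Markov chain that is being heated. Its law does not depend on $N$.

Put $\varepsilon_t=(-1)^{j+1}$ for $t_j<t\le t_{j-1}$, and define
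$$\Sigma=\sum_{t=t_J+1}^{t_0}\varepsilon_t\,\big(F(X_{t-1})-F(X_t)\big)\,\mathbb I\{X_{t-1},X_t\text{ clean}\}.$$
By telescoping, $\Sigma\ge J$ on $\mathcal G$.

**Lemma 3.4.** *Assume (A3). If $\mathbb Q(\mathcal G)\ge0.9$, then $T'\ge cJn^3$. The same conclusion holds if the algorithm is accurate and $L\ge100\log_2(nN)$.*

*Proof.* Decompose $\Sigma$ into drift and martingale in reversed time. By Lemma 3.2,
$$0.9J^2\le\mathbb E_{\mathbb Q}\Sigma^2\le C(T'/n^3)^2+CT'/n^3,$$
which gives the first claim. For the second we may suppose $T'\le n^5$. Lemma 3.3 then gives $\mathbb Q(\mathcal G)\ge0.99\cdot0.98$. ∎

**Lemma 3.5.** *Assume (A1). If the algorithm is accurate and $L\ge100\log_2(nN)$, then $NT'\ge cJ^2/V$, with $V$ as in Lemma 3.2.*

*Proof.* We may suppose $T'\le n^5$. We use a forward–backward martingale decomposition in the manner of Lyons and Zheng [12].

By laziness, $(\mathrm{Id}+\widehat K_t)^{-1}$ exists and has norm at most $1$ for the supremum norm. Let $f_t=(\mathrm{Id}+\widehat K_t)^{-1}F$. Then
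$$\|2f_t-F\|_\infty=\|(\mathrm{Id}+\widehat K_t)^{-1}(F-\widehat K_tF)\|_\infty\le\sqrt V .$$
Hence $f_t$ has variance at most $V$ under each $\widehat K_t(x,\cdot)$.

For clean $x$, put
$$\xi_t(x,y)=\varepsilon_t\big(f_t(\hat y)-\widehat K_tf_t(x)\big),$$
where $\hat y=y$ if $y$ is clean and $\hat y=x$ otherwise. Put $\xi_t(x,y)=0$ if $x$ is not clean. Under $y\sim K_t(x,\cdot)$, this has mean zero and variance at most $V$. For clean $x$ and $y$,
$$\xi_t(y,x)-\xi_t(x,y)=\varepsilon_t\,(F(x)-F(y)).\tag{5}$$

Define three sums over $t_J<t\le t_0$. Let $\Sigma_{\rm all}$ be the sum of $\xi_t(x,y)$ over the moves $x\to y$ of all $N$ particles. Let $\Sigma_{\rm off}$ be the same sum without the moves of the distinguished line. Let $\Sigma_{\rm back}=\sum_t\xi_t(X_t,X_{t-1})$. By (5), on $\mathcal G$,
$$J\le\Sigma=\Sigma_{\rm back}-\Sigma_{\rm all}+\Sigma_{\rm off}.\tag{6}$$

The sum $\Sigma_{\rm all}$ is a martingale under $\mathbb P$. By (4), $\Sigma_{\rm back}$ is a martingale in reversed time under $\widetilde{\mathbb P}$.

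The sum $\Sigma_{\rm off}$ is also a martingale under $\widetilde{\mathbb P}$. To see this, let $\iota_t$ be the index of the distinguished ancestor at time $t$. By (1), on $\{\iota_t=i\}$ the density of $\widetilde{\mathbb P}$ on $\mathcal F_t$ is $\omega_t^i$ times a function of $M_t^i$, and $\omega_t^i$ is known before the move. So, given $\iota_t$ and the history before the move, the other particles still move independently according to $K_t$. These conditioning data increase with $t$.

Each sum therefore has second moment at most $NT'V$ under its own measure, and exceeds $10\sqrt{NT'V}$ in modulus with probability at most $0.01$. Intersect the event of Lemma 3.3 with the bound on $\Sigma_{\rm all}$. The result has $\mathbb P$-probability at least $0.97$, hence $\widetilde{\mathbb P}$-probability at least $0.96$. So (6) and all three bounds hold together with positive probability, and $J\le30\sqrt{NT'V}$. ∎

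### 3.4 Main Results and Interpretation

**Theorem 3.1.** *For $1\le N\le e^{cn}$, with $\Lambda=\log(nN)$,*
$$c\Big(\frac{n^4}{N\Lambda}+\frac{n^{7/2}}{\sqrt\Lambda}\Big)\le T_{\rm opt}(n,N)\le C\Lambda^8\Big(\frac{n^4}N+n^{7/2}\Big),$$
$$\frac{cn^4}{\Lambda}\le T_{\rm fix}(n,N)\le Cn^4\Lambda^4 .$$

**Theorem 3.2.** *For $1\le N\le e^{cn}$, there is a binary $n\times n$ matrix on which every accurate algorithm satisfies $NT\ge cn^3/(\kappa^2\Lambda)$ under (A1), and $NT\ge cn^4/\Lambda$ under (A2).*

*Proof of both theorems.* Take $L=\lceil100\log_2(nN)\rceil$. By the restriction on $N$, we may assume $L\le n/3200$. Let $J$ be the largest even integer not exceeding $\sqrt{n/(400L)}$, and let $D=4JL$. Then (2) holds and $J^2\ge cn/\Lambda$. Lemma 3.5 gives Theorem 3.2. Together with Lemma 3.4, it gives the lower bound on $T_{\rm opt}$.

For $T_{\rm fix}$, take instead $J=2$ and $D=8L,10L,12L,\dots$, up to $n/200$. This gives at least $cn/\Lambda$ matrices whose windows $(\theta_2,\theta_0]$ are disjoint. By Lemma 3.4, a schedule that serves all of them spends at least $cn^3$ steps in each window.

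The upper bounds are Lemmas A.3 and A.4. ∎

For the regime of [9] we can also make a statement about the final estimate alone.

**Corollary 3.1.** *Assume (A3). There is a binary $n\times n$ matrix such that, for every schedule with $T\le cn^3$, accuracy requires $N\ge e^{cn}$. On the same matrix, with multinomial resampling at every step,*
$$\liminf_{N\to\infty}N\,\mathbb E\Big[\Big(\frac{\gamma_T^N}{\gamma_T}-1\Big)^2\Big]\ge e^{cn}.$$

*Proof.* Take $J=2$, $L=\lfloor n/1600\rfloor$ and $D=8L$. The first claim follows from Lemma 3.4.

For the second, let $\rho_t$ be the law of $X_t$ under $\mathbb Q$. By the central limit theorem for SMC [6, Chapter 9], $\sqrt N(R_T-1)$ converges in law to a centred normal variable with variance $\sum_{t=0}^{T}\chi^2(\rho_t\|\eta_t)$. By Fatou's lemma, it suffices to bound this sum from below.

Lemma 3.4 gives $\mathbb Q(\mathcal G)<0.9$. So one of the sets $B_t,B'_t$ of Lemma 3.3 has $\rho_t$-probability at least $n^{-4}$. By Cauchy–Schwarz, either $\chi^2(\rho_t\|\eta_t)$ or $\chi^2(\rho_t\|\eta_{t+1})$ is at least $n^{-9}\delta^{-1}-1\ge e^{cn}$. The latter divergence is at most $\chi^2(\rho_{t+1}\|\eta_{t+1})$, because $\rho_t=\rho_{t+1}K_{t+1}$. ∎

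**Remark 3.1.** Theorem 3.1 of [9] would bound this limit by $\mathcal O(n\log^2n)$ for a schedule of length $\mathcal O(n\log^2n)$, so it is false as stated. Its stability condition becomes easier to satisfy as the spectral gap shrinks, which points to the source of the error.

The cost $\mathcal O(n^4\log^4n)$ announced in [9] nevertheless has the right exponent for the algorithm with ideal weights. A single particle attains it, and no population improves it by more than logarithmic factors. The bound $n^3$ in Theorem 3.2 is the order of the running time in [4]. That algorithm lies outside our family, and no redesign of the weights or bounded local moves within (A1) can beat it by a power of $n$.

## 4 Summary

We have determined, up to powers of $\log(nN)$, how particles and Metropolis steps can be exchanged in SMC for permanents.

The scope of the results is as follows. The upper bounds use the ideal weights, and the tailored schedule uses further information about $A$. They show that the lower bounds are sharp, and are not a new approximation scheme. The hard matrices are triangular up to relabelling, so the lower bounds concern the method and not the difficulty of the permanent. By conditioning, Theorem 3.2 covers weights and schedules of a given length learned in an independent pilot run.

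Three cases remain open: weights adapted from the current particles, resampling rules that let negligible weights persist, and accuracy at the final temperature alone for finite $N$.

## Appendix A: Technical Results for the Upper Bounds

Here $A$ is arbitrary and (A3) holds. At a given temperature, write $\mathscr E(f,f)=\eta\big(f\,(f-Kf)\big)$.

### A.1 A Poincaré Inequality for Each Class

The routings below, a random starting edge on cycles and a Pólya urn on paths, are taken from [4], which treats the chain with perfect matchings boosted by $n^2$. We need the unboosted chain and a bound for each class separately, so we give a proof.

**Lemma A.1.** *There is $\tau=\lceil Cn^3\log n\rceil$ such that, for all $\beta$, $\mathcal C$ and $f$,*
$$\mu_{\beta,\mathcal C}\big([f-\eta(f)]^2\big)\le\tau\,\mathscr E(f,f).$$
*In particular, the spectral gap is at least $1/\tau$, and $\mu_{\beta,\mathcal C}(f^2)\le2\eta(f^2)+2\tau\mathscr E(f,f)$.*

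*Proof.* Drop $\beta$, and write $\mu(X)$ for the probability of $X$ within its own class. Summing over unordered pairs of states one move apart, put
$$\mathscr D=\sum_{\{X,X'\}}\min\{\mu(X),\mu(X')\}\,(f(X)-f(X'))^2\le4n(n^2+1)\,\mathscr E(f,f).$$
Let $M\sim\mu_{\mathcal C}$ and $M'\sim\mu_{\mathcal M}$ be independent. It suffices to show that $\mathbb E(f(M)-f(M'))^2\le C\mathscr D\log n$. Jensen's inequality then bounds $\mu_{\mathcal C}([f-\mu_{\mathcal M}(f)]^2)$, and averaging over classes bounds $[\eta(f)-\mu_{\mathcal M}(f)]^2$.

Let $U$ range over bipartite multigraphs with degree $1$ at the holes of $\mathcal C$ and degree $2$ elsewhere, and extend $\phi$ multiplicatively. Each $U$ consists of double edges, $k(U)$ longer cycles and, if $\mathcal C\ne\mathcal M$, a path joining the holes. It equals $M+M'$ in exactly $2^{k(U)}$ ways, and contains at most $2^{k(U)}$ members of any class.

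For $X$ in a class $\mathcal C'$, we have $\sum_{U\supseteq X}\phi(U)=\phi(X)y(\mathcal C')$ for some $y(\mathcal C')$. This is because $U-X$ ranges over all multigraphs with a degree sequence determined by $\mathcal C'$. Summing over $X\in\mathcal C'$ gives
$$\Xi(\mathcal C')\,y(\mathcal C')\le\sum_U2^{k(U)}\phi(U)=\Xi(\mathcal C)\,\Xi(\mathcal M),\qquad\text{so}\qquad\sum_{U\supseteq X}\frac{\phi(U)}{\Xi(\mathcal C)\Xi(\mathcal M)}\le\mu(X).$$
Let $\mathscr D_U$ be the sum of $(f(X)-f(X'))^2$ over moves with $X,X'\subseteq U$. It now suffices to prove, for each $U$, that
$$\sum_{M+M'=U}(f(M)-f(M'))^2\le C\,\mathscr D_U\log n.\tag{7}$$

Let $M^+$ be the perfect matching obtained from $M$ by switching the path, with $M^+=M$ if there is no path. Move from $M$ to $M^+$ by sliding the holes towards each other and then adding the last edge. Choose which hole slides by a Pólya urn, so that after $k$ slides the $k+1$ possible states are equally likely. The squared probabilities of using the various moves then sum to at most $\sum_{k<n}1/(k+1)\le1+\log n$. Different $M$ use different moves. By Cauchy–Schwarz,
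$$\sum_M(f(M)-f(M^+))^2\le(1+\log n)\,\mathscr D_U.$$

The perfect matchings in $U$ form a cube $\{0,1\}^{k(U)}$, in which $M^+$ and $M'$ are antipodal. Enflo's inequality, immediate from the Walsh expansion, gives
$$\sum_{M+M'=U}(f(M^+)-f(M'))^2\le2\sum_{\text{cube edges }\{X,X'\}}(f(X)-f(X'))^2 .$$
A cube edge switches a cycle with some number $m$ of rows. It can be routed in $m$ disjoint ways, each with $m+1$ moves: delete the edge at one row, slide the column hole around the cycle, and close up. Different cube edges use different moves. Applying Cauchy–Schwarz to each route and averaging over the routes bounds the last sum by $2\mathscr D_U$. This proves (7). ∎

### A.2 A Sufficient Condition for Accuracy

Put $\epsilon=(nN)^{-10}$. A *block* consists of $\lceil15\tau\Lambda\rceil$ steps at constant temperature, followed by some cooling steps. We resample at the first step of each block, and otherwise only when it is compulsory.

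Run a single chain $(X_t)$ through a block, starting in equilibrium. Let $W$ be the product of the ratios $\eta_t(X_{t-1})/\eta_{t-1}(X_{t-1})$ over the block, so that $\mathbb EW=1$.

**Lemma A.2.** *There is an absolute constant $c_0>0$ with the following property. Suppose the schedule has $r\le(nN)^3$ blocks, and each block has an event $\mathcal T$, determined by the trajectory during its cooling steps, such that:*

*(i) off $\mathcal T$, all partial products of $W$ are within $10^{-3}$ of $1$;*

*(ii) $\mathbb E[(1+W)\mathbb I_{\mathcal T}]\le\epsilon$;*

*(iii) the sum over the blocks of $\mathbb E[(W-1)^2\mathbb I_{\mathcal T^c}]$ is at most $c_0N$.*

*Then the algorithm is accurate.*

*Proof.* We may omit the compulsory resamplings, since by (i) none is called for on the event constructed below. Lemma 2.1 still applies immediately after a resampling.

For a given block, let $Y=(W-1)\mathbb I_{\mathcal T^c}$, so that $|\mathbb EY|\le\epsilon$. Regard $\mathbb P_x(\mathcal T)$, $\mathbb E_xY$ and $\mathbb E_xY^2$ as functions of the starting state $x$. By the spectral gap and the steps at constant temperature, each has variance at most $\epsilon^3$. Hence, outside a set $B$ of equilibrium probability at most $3\epsilon$,
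$$\mathbb P_x(\mathcal T)\le2\epsilon,\qquad|\mathbb E_xY|\le2\epsilon,\qquad\mathbb E_xY^2\le\mathbb EY^2+\epsilon .$$

Let $\bar Y_k$ be the average of $Y$ over the particles in block $k$ if none of them starts in $B$, and $0$ otherwise. Given their starting states, the particles are independent. So the conditional means of the $\bar Y_k$ are at most $2\epsilon$ in modulus, and their conditional variances sum to at most $c_0+r\epsilon$. For small $c_0$, the inequalities of Doob and Markov give, with probability at least $0.995$,
$$\max_m\Big|\sum_{k\le m}\bar Y_k\Big|\le10^{-3},\qquad\sum_k\bar Y_k^2\le10^{-3}.$$
In that case every product $\prod_{k\le m}(1+\bar Y_k)$ is within $0.003$ of $1$.

By Lemma 2.1, the probability that some block starts with $R_t\ge1/2$ and with a particle in its set $B$ is at most $6rnN^2\epsilon$. The probability that $\mathcal T$ occurs for some particle started outside $B$ is at most $2rN\epsilon$. Both tend to zero. Off these events, induction shows that $R_t$ equals $\prod_{k\le m}(1+\bar Y_k)$ at the end of block $m$. Condition (i) controls the times in between. ∎

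### A.3 The Two Schedules

For $M\in\mathcal C$, put $H^\circ(M)=H(M)-\min_{\mathcal C}H$, and let $h_{\mathcal C}(\beta)=\mu_{\beta,\mathcal C}(H^\circ)$. This function is nonincreasing and takes values in $[0,n]$. Moreover,
$$\partial_\beta\log\mu_{\beta,\mathcal C}(M)=h_{\mathcal C}(\beta)-H^\circ(M),\qquad\int_0^\infty h_{\mathcal C}\le\log|\mathcal C|\le\log n!.\tag{8}$$

For an integer $m$, let $q=(1+\log n!)^{1/m}$, $b_i=q^i-1$ and $\Delta_i=b_{i+1}-b_i=(q-1)q^i$. Thus $b_0=0$ and $b_m=\log n!$. We shall always have $m\ge\sqrt n$, so that $q\le2$ and $q-1\le C(\log n)/m$. Integration by parts and (8) give
$$\sum_{i=0}^{m-1}\Delta_i\big[h_{\mathcal C}(b_{i-1})-h_{\mathcal C}(b_{i+2})\big]\le6(q-1)\int_{b_{-1}}^{b_{m+1}}(1+\beta)\,|h_{\mathcal C}'(\beta)|\,d\beta\le\frac{Cn\log^2n}{m}.\tag{9}$$

The first schedule is in the spirit of [4, Lemma 7].

**Lemma A.3.** $T_{\rm fix}(n,N)\le Cn^4\Lambda^4$.

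*Proof.* Take $m=\lceil C_1n\Lambda^2\rceil$, with $C_1$ a large constant. Let block $i$ have a single cooling step, from $b_i$ to $b_{i+1}$. Let $\mathcal T$ be the event that $b_iH^\circ>\log n!+11\Lambda$ at the state being reweighted. It has probability at most $(nN)^{-11}$ at both temperatures, which gives (ii).

By (8), $(1+b_i)h_{\mathcal C}(b_i)\le n+\log n!$. So, off $\mathcal T$,
$$|\log W|\le(q-1)(n+\log n!+11\Lambda)\le C/C_1,$$
which gives (i).

Off $\mathcal T$ we also have $(W-1)^2\le2(W-1)\log W$, and the right side is always nonnegative. The mean of $(W-1)\log W$ is the average over classes of $\Delta_i[h_{\mathcal C}(b_i)-h_{\mathcal C}(b_{i+1})]$. By (9), these means sum to at most $C/C_1$, which gives (iii). The schedule has length $\mathcal O(m\tau\Lambda)=\mathcal O(n^4\Lambda^4)$. ∎

**Lemma A.4.** $T_{\rm opt}(n,N)\le C\Lambda^8n^{7/2}\max\{1,\sqrt n/N\}$.

*Proof.* Take $m=\lceil\sqrt n\log n\rceil$, $y=30\Lambda$ and $a=C_1\Lambda^4\max\{1,\sqrt n/N\}$, with $C_1$ a large constant.

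**The schedule.** For $0\le i<m$, define the interval
$$\mathcal I_{\mathcal C,i}=\big[\,h_{\mathcal C}(b_{i+2})-y/\Delta_{i-1},\ \ h_{\mathcal C}(b_{i-1})+y/\Delta_{i-1}\,\big].$$
For $\beta\in[b_i,b_{i+1}]$, it contains $h_{\mathcal C}(\beta)$. For $\Delta>0$ we have $\log\mu_{\beta,\mathcal C}(e^{\pm\Delta H^\circ})\le\pm\Delta\,h_{\mathcal C}(\beta\mp\Delta)$. So Markov's inequality, with $\Delta=\Delta_{i-1}$, gives $\mu_{\beta,\mathcal C}(H^\circ\notin\mathcal I_{\mathcal C,i})\le2e^{-y}$.

Let $x_i$ be the average over classes of $\Delta_i|\mathcal I_{\mathcal C,i}|$. Then $x_i\ge1$, and (9) gives $\sum_ix_i\le C\sqrt n\,\Lambda^2$. Cross $[b_i,b_{i+1}]$ in $\lceil12a\tau x_i\rceil$ equal cooling steps. Group all the cooling steps consecutively into blocks of $\tau$, the last possibly shorter. There are $r\le Ca\sqrt n\,\Lambda^2$ blocks, so the total length $\mathcal O(r\tau\Lambda)$ is as claimed.

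**One block.** Number its cooling steps $1,\dots,p$, where $p\le\tau$. Suppose step $t$ lies in $[b_i,b_{i+1}]$. Let $\Gamma_t$ be the set of $M$ with $H^\circ(M)\in\mathcal I_{\mathcal C,i}$, where $\mathcal C$ is the class of $M$. Put $d_t(M)=(\beta_t-\beta_{t-1})|\mathcal I_{\mathcal C,i}|$. By (8),
$$|\log(\eta_t/\eta_{t-1})|\le d_t\ \text{ on }\Gamma_t,\qquad\eta_{t-1}(\Gamma_t^c)\le2e^{-y},\qquad\eta_t(\Gamma_t^c)\le2e^{-y}.\tag{10}$$
The function $d_t$ is constant on each class, and its average over classes is at most $1/(12a\tau)$. Since $\tau\ge n^2+1$, it follows that $3ad_t\le1$ everywhere.

Let $\mathcal T$ be the event that $X_{t-1}\notin\Gamma_t$ for some $t$, or that $\sum_td_t(X_{t-1})>y/a$. Off $\mathcal T$, every partial product of $W$ has logarithm at most $y/a$ in modulus. This gives (i). It also gives (iii), because
$$r(y/a)^2\le C\sqrt n\,\Lambda^4/a\le CN/C_1 .$$

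It remains to prove (ii). We use an $\mathbb L_2$ stability estimate of the kind found in [7]. Define
$$f_0=1,\qquad\tilde f_t=\mathbb I_{\Gamma_t}\,e^{ad_t}f_{t-1}\,\frac{\eta_{t-1}}{\eta_t},\qquad f_t=K_t\tilde f_t .$$
By reversibility,
$$\eta_t(x)f_t(x)=\mathbb E\Big[\mathbb I\{X_t=x\}\prod_{s\le t}\mathbb I_{\Gamma_s}(X_{s-1})\,e^{ad_s(X_{s-1})}\Big].$$
The spectrum of $K_t$ lies in $[0,1]$, where $z^2(2-z)\le1$. Therefore
$$\eta_t(f_t^2)+\mathscr E_t(f_t,f_t)\le\eta_t(\tilde f_t^2).$$
Next, use (10), the inequality $e^z\le1+2z$ on $[0,1]$, and Lemma A.1:
$$\begin{aligned}\eta_t(\tilde f_t^2)\le\eta_{t-1}\big(e^{3ad_t}f_{t-1}^2\big)&\le\eta_{t-1}(f_{t-1}^2)+\frac1{2\tau}\max_{\mathcal C}\mu_{\beta_{t-1},\mathcal C}(f_{t-1}^2)\\&\le\Big(1+\frac1\tau\Big)\eta_{t-1}(f_{t-1}^2)+\mathscr E_{t-1}(f_{t-1},f_{t-1}).\end{aligned}$$
Here the bound for each class is what lets us use only the average of $d_t$. By induction, $\eta_t(f_t^2)\le(1+1/\tau)^t\le e$.

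By Cauchy–Schwarz, the probability that $t$ is the first step with $X_{t-1}\notin\Gamma_t$ is at most $\eta_{t-1}(f_{t-1}\mathbb I_{\Gamma_t^c})\le\sqrt{2e}\,e^{-y/2}$. The probability that there is no such step and $\sum_td_t(X_{t-1})>y/a$ is at most $e^{-y}\eta_p(f_p)\le\sqrt e\,e^{-y}$. Hence
$$\mathbb P(\mathcal T)\le C\tau(nN)^{-15}\le\epsilon/2 .$$

Finally, as in (4), weighting by $W$ makes $X_{p-1},\dots,X_0$ a chain started from $\eta_p$, with kernels $K_{p-1},\dots,K_1$. This is the same block traversed in reverse, and (10) is symmetric in $\eta_{t-1}$ and $\eta_t$. The same argument gives $\mathbb E[W\mathbb I_{\mathcal T}]\le\epsilon/2$. So (ii) holds, and Lemma A.2 completes the proof. ∎
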